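\documentclass[12pt,leqno]{article}
\usepackage{latexsym,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\QED}{\quad\rule{4pt}{8pt}\par\medskip}
\newcommand{\proof}{\par\noindent{\bf Proof\/: }}
\newcommand{\cC}{{\cal C}}
\newcommand{\cL}{{\cal L}}
\newcommand{\Cn}{{\cal C}n}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tr}{{\rm Tr}}

\title{Expansion without disjunction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\parindent0.0cm
\parskip0.15cm
\maketitle

\begin{abstract}
Lehmann's property (E) expresses the Expansion property of Social Choice
without connectives. We ask when a nonmonotonic operation of his family can
satisfy (E) and extend every consistent set to a complete theory. The logics
considered consist of atomic formulas, with equality and constants, over a
finite domain. If such a logic cannot express arbitrarily long disjunctions,
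there are only two cases. Either it has least models, and choosing them solves
the problem, or every operation of the family that satisfies (E) leaves open a
number of independent choices that tends to infinity with the number of
variables. Two-valued logics are classified with no assumption on disjunction.
To a system of linear equations over the two-element field, such an operation
can add at most three independent equations.
\end{abstract}

\section{Introduction}

In~\cite{Leh:Sem}, Lehmann characterized the nonmonotonic operations $\cC$
that are defined by choice functions satisfying Contraction, Coherence and
Local Monotonicity. His five properties mention no connective:
\[
\begin{array}{ll}
\mbox{\bf Inclusion} & A \subseteq \cC(A), \\
\mbox{\bf Idempotence} & \cC(\cC(A)) = \cC(A), \\
\mbox{\bf Cautious Monotonicity} &
A \subseteq B \subseteq \cC(A) \Rightarrow \cC(A) \subseteq \cC(B), \\
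\mbox{\bf Conditional Monotonicity} & \cC(A,B) \subseteq \cC(\cC(A),B), \\
\mbox{\bf Threshold Monotonicity} &
\cC(A) \subseteq B \subseteq B' \Rightarrow \cC(B) \subseteq \cC(B').
\end{array}
\]
In~\cite{Leh:Exp}, he proposed a counterpart of the same kind for Expansion,
\mbox{$f(X) \cap f(Y) \subseteq f(X \cup Y)$}:
\[
{\bf (E)} \qquad
\cC\Bigl(\bigcap_{F \supseteq A \text{ or } F \supseteq B} \cC(F)\Bigr)
\subseteq \cC(\cC(A),\cC(B)).
\]
It is the connective-free form of a weak rationality condition due to
Satoh~\cite{Satoh} and Freund~\cite{Freund}. Although (E) makes sense in any
language, the soundness theorem of~\cite{Leh:Exp} assumes a form of
disjunction. It says nothing on the operations that satisfy (E) in a logic
that has none.

The monotonic operation, which jumps to no conclusion, always satisfies (E).
Our question concerns the other extreme. Does Lindenbaum's lemma hold under
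Expansion? In other words, {\em which logics have an operation that satisfies
the five properties and (E), and sends every consistent set to a complete
theory?} If (E) is dropped, it is enough to well-order the models and choose
the first one available. The resulting operation even satisfies Rational
Monotonicity, and it satisfies (E) when unions of two definable sets are
definable.

We shall study the question for logics of atomic formulas, with equality and
constants, over a finite domain. One solution is familiar: in Horn logic one
may choose the least model, as in the closed world
assumption~\cite{vEK,Reiter}. The main result, Theorem~\ref{the:main}, says
that a logic that cannot express arbitrarily long disjunctions has a solution
only if it has one of this kind. It also says that there are no near misses.
If least models are lacking, every operation that satisfies (E) leaves
arbitrarily many independent choices open, once there are enough variables.
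The theorem covers every finite structure with finitely many relations. For
linear equations over a finite field, the number of equations that may be
concluded by default is bounded, whatever the number of unknowns
(Theorem~\ref{the:linear}). Two-valued logics are classified completely in
Theorem~\ref{the:two}.

We know of no earlier work on this question, but several ingredients are
borrowed. The passage from Coherence and Expansion to a binary relation is
Sen's~\cite{Sen}. Brandl and Brandt~\cite{BB} carry it out for convex sets,
with the convex hull in place of the union, and (E) will take the same shape
below. A single-valued choice with these two properties on the faces of a cube
is a unique sink orientation in the sense of Szab\'o and Welzl~\cite{SW}. Our
notion of disjunction is modelled on the cube terms and cube term blockers of
universal algebra~\cite{BIMMVW,MMM}. Ramsey's theory is used, as
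in~\cite{NPRV}, to put a relation on words into canonical form. There the
relation is a linear order, whereas ours need be neither transitive nor
antisymmetric.

\medskip
Let us fix the framework. A {\em logic} is given by a set $D$ of at least two
values and a set $\Gamma$, possibly infinite, of finitary relations on $D$
that includes equality. The set $D$ is finite unless stated otherwise. For
$n \geq 1$, the language $\cL_n$ consists of the formulas
$R(t_1,\ldots,t_k)$, where $R \in \Gamma$ and each $t_i$ is one of the
variables $v_1,\ldots,v_n$ or an element of $D$. The models are the elements
of $D^n$. We write $\widehat{A}$ for the set of models of $A$, $\overline{X}$
for the set of formulas true throughout $X$, and $\Cn(A)$ for
$\overline{\widehat{A}}$.

The sets $\widehat{A}$ are the {\em definable} sets. They include the empty
set and the singletons. They are closed under intersections and products, and
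under substitution, i.e., under inverse images by maps $D^m \rightarrow D^n$
each of whose coordinates is a variable or a constant. The smallest definable
set that includes $X$ and $Y$ is denoted by $X \sqcup Y$.

An {\em E-operation} in $n$ variables is an operation $\cC$ on $\cL_n$ that
satisfies the five properties and (E), and whose underlying monotonic
operation, in the sense of~\cite{Leh:Exp}, is the given one:
\begin{equation}
\label{eq:base}
\bigcap_{F \supseteq A} \cC(F) = \Cn(A).
\end{equation}
It is {\em decisive} if $\cC(A)$ has exactly one model whenever $A$ has a
model. The logic is {\em completable} if it has a decisive E-operation in $n$
variables for every $n$.

\begin{lemma}
\label{le:choice}
The equation $\cC(A) = \overline{f(\widehat{A})}$ puts the E-operations in
one-to-one correspondence with the functions $f$, from definable sets to
definable sets, that send nonempty sets to nonempty sets and satisfy
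\[
\begin{array}{ll}
\mbox{\bf Contraction} & f(X) \subseteq X, \\
\mbox{\bf Coherence} &
X \subseteq Y \Rightarrow X \cap f(Y) \subseteq f(X), \\
\mbox{\bf Local Monotonicity} &
f(Y) \subseteq X \subseteq Y \Rightarrow f(X) \subseteq f(Y), \\
\mbox{\bf Definable Expansion} & f(X) \cap f(Y) \subseteq f(X \sqcup Y).
\end{array}
\]
\end{lemma}
\proof
Let $\cC$ be an E-operation. Idempotence and Cautious Monotonicity give
$\cC(B) = \cC(A)$ whenever $A \subseteq B \subseteq \cC(A)$
\cite[Lemma 1]{Leh:Sem}. By~(\ref{eq:base}), $\Cn(A) \subseteq \cC(A)$ for all
$A$. Hence $\cC(\Cn(A)) = \cC(A) = \Cn(\cC(A))$, and $\cC$ is obtained from a
unique $f$, namely $f(X) = \widehat{\cC(\overline{X})}$. Contraction follows
from Inclusion, and Local Monotonicity from Cautious Monotonicity.

A proper superset of $\overline{\{x\}}$ has no model, so $\cC$ sends it to
$\cL_n$. By~(\ref{eq:base}), then, $f(\{x\}) = \{x\}$. Local Monotonicity now
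shows that $f(X)$ is not empty if $X$ is not. If $X \subseteq Y$ and
$x \in X \cap f(Y)$, Conditional and Threshold Monotonicity give
\[
\cC(\overline{X}) = \cC(\overline{Y},\overline{X}) \subseteq
\cC(\cC(\overline{Y}),\overline{X}) \subseteq \cC(\overline{\{x\}}) =
\overline{\{x\}},
\]
which proves Coherence.

Conversely, let $f$ be as in the statement. By Contraction and Coherence, $f$
fixes every definable subset of any $f(X)$. This gives Idempotence and
Threshold Monotonicity. It also gives
$f(f(X) \cap Y) = f(X) \cap Y \subseteq f(X \cap Y)$, which is Conditional
Monotonicity. Inclusion and Cautious Monotonicity come from Contraction and
Local Monotonicity, and~(\ref{eq:base}) comes from Contraction and
$f(\{x\}) = \{x\}$.

In both directions, if $X = \widehat{A}$ and $Y = \widehat{B}$, the two sides
of (E) are $\overline{f(X \sqcup Y)}$ and $\overline{f(X) \cap f(Y)}$. Thus
(E) is equivalent to Definable Expansion.
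\QED

We shall identify an E-operation with its function $f$. The definable sets in
which a model $x$ is chosen are finitely many, include $\{x\}$ and are closed
under $\sqcup$. There is therefore a largest one, $U_x$. Write $x \preceq y$
for $y \in U_x$, and call $\preceq$ the {\em relation} of $f$. By Coherence,
\begin{equation}
\label{eq:rel}
f(X) = \{ x \in X \mid X \subseteq U_x \}.
\end{equation}
In particular, $x \preceq y$ iff $x \in f(\{x\} \sqcup \{y\})$. If
$x \preceq y \preceq x$, both models are chosen in $U_x \cap U_y$. It follows
that $f$ is decisive iff $\preceq$ is antisymmetric.

In the other direction, suppose that a relation $\preceq$ on $D^n$ satisfies:
\begin{quote}
{\bf (D)} \ $\preceq$ is reflexive and antisymmetric, every set
$U_x = \{ y \mid x \preceq y \}$ is definable, and every nonempty definable
$X$ has an element $x$ such that $X \subseteq U_x$.
\end{quote}
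Then~(\ref{eq:rel}) defines a decisive E-operation. The first three properties
of Lemma~\ref{le:choice} are immediate, and the fourth holds because
$X \cup Y \subseteq U_x$ implies $X \sqcup Y \subseteq U_x$. Neither this
remark nor Lemma~\ref{le:choice} needs $D$ to be finite.

The obstruction can already be seen in the logic of propositional clauses with
two literals. Suppose it has a decisive E-operation in four variables. After
negating some variables, we may assume that $0000$ is chosen in $\{0,1\}^4$.
Sets of two models are definable, so any two of the four unit vectors are
related, and one of them, $x$, has two others in $U_x$. Definable sets are
closed under coordinatewise majority. Hence $0000 \in U_x$, against
antisymmetry.

\medskip
Three definitions are needed for the general result.

A logic {\em has least models} if there is a reflexive and antisymmetric
relation $\leq$ on $D$, with all sets $\{ b \mid a \leq b \}$ definable, such
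that every nonempty definable $X \subseteq D^n$ contains an $x$ with
$x_j \leq y_j$ for all $y \in X$ and all $j$. We do not ask that $\leq$ be
transitive. In such a logic each variable may be given its best possible value
separately, and the result is always a model.

A logic {\em has a disjunction} if there are values $c \neq d$ such that, for
every $N$, some definable $Z \subseteq D^N$ satisfies
\begin{equation}
\label{eq:disj}
Z \cap \{c,d\}^N = \{c,d\}^N - \{(c,\ldots,c)\}.
\end{equation}
On $\{c,d\}^N$, the set $Z$ says that $v_1 = d$ or \ldots\ or $v_N = d$. This
is much less than closure of the definable sets under union. If the arities in
$\Gamma$ are bounded, the logic has no disjunction: for large $N$, a formula
that excludes $(c,\ldots,c)$ omits a variable, and so excludes a second point
of $\{c,d\}^N$.

An E-operation {\em leaves $m$ choices open} if it has a theory $A = \cC(A)$
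of the following kind. There are $m$ disjoint sets of variables, two different
assignments to each of them, and one assignment to the remaining variables,
such that all $2^m$ combinations are models of $A$. A decisive operation
leaves no choice open.

One direction is easy. If the logic has least models, the coordinatewise
extension of $\leq$ to $D^n$ satisfies (D), and the logic is completable.

\medskip
The other direction takes three steps. The first extracts, from arbitrary
E-operations, a single finite rule that works for any number of variables. The
second shows that, without a disjunction, this rule cannot let one variable
compensate for another. The third shows that a rule with one tie has many.

For the first step, a {\em $k$-word of length $n$} is a word of length $n$
over $D \cup \{\lambda_1,\ldots,\lambda_k\}$ in which all the $\lambda_i$
occur, their first occurrences being in increasing order. By substitution, a
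$k$-word $u$ defines an injection $u : D^k \rightarrow D^n$. If $w$ is an
$m$-word of length $n$ and $u$ is a $k$-word of length $m$, then $w \circ u$
is a $k$-word of length $n$. We use the theorem of Graham and
Rothschild~\cite{GR}:
\begin{quote}
Given a finite $D$, integers $k \leq m$ and a finite set of colors, the
following holds for all large enough $n$. For every coloring of the $k$-words
of length $n$, there is an $m$-word $w$ of length $n$ such that all the words
$w \circ u$, for $u$ a $k$-word of length $m$, have the same color.
\end{quote}
The conclusion passes from $w$ to any $w \circ w'$. By repeated application,
it may therefore be obtained for $k = 1,\ldots,m$ simultaneously.

The {\em type} of a pair of models $(x,y)$ is the list of the distinct columns
$(x_j,y_j)$ with $x_j \neq y_j$, in the order of their first occurrences.
There are only finitely many types. For a set $W$ of types, write
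$x \preceq_W y$ if the type of $(x,y)$ is in $W$. Call $W$ a {\em rule} if,
for every $m$, $\preceq_W$ is the relation of an E-operation $f_m$ in $m$
variables.

\begin{lemma}
\label{le:rule}
Consider a family of E-operations whose numbers of variables are unbounded.
There is a rule $W$ such that, for every $m$, some $f$ in the family and some
$m$-word $w$ satisfy $w(f_m(X)) = f(w(X))$ for all definable
$X \subseteq D^m$.
\end{lemma}
\proof
Fix $m$, and take $f$ in the family, with relation $\preceq$ and with a large
number $n$ of variables. Color a $k$-word $u$ of length $n$ by the set of
those types $((a_1,b_1),\ldots,(a_k,b_k))$ for which
$u(a_1,\ldots,a_k) \preceq u(b_1,\ldots,b_k)$. Let $w$ be an $m$-word given by
the theorem for all $k \leq m$.

Suppose that $x,y \in D^m$ have type $((a_1,b_1),\ldots,(a_k,b_k))$, with
$k \geq 1$. Let $u$ carry $\lambda_i$ wherever the column is $(a_i,b_i)$, and
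the common value of $x$ and $y$ elsewhere. Then $u$ is a $k$-word, $x = u(a)$
and $y = u(b)$. Whether $w(x) \preceq w(y)$ is recorded in the color of
$w \circ u$, and thus depends only on the type. So there is a set $W$ of
types, containing the empty type, such that
\begin{equation}
\label{eq:hom}
w(x) \preceq w(y) \mbox{ iff } x \preceq_W y,
\qquad \mbox{for all } x,y \in D^m.
\end{equation}
Some $W$ is obtained for infinitely many $m$. It then serves for every $m$,
since the last parameters of a word may be replaced by constants.

The set $w(D^m)$ is defined by equalities. The map $X \mapsto w(X)$ is an
isomorphism from the lattice of definable subsets of $D^m$ onto the lattice of
definable subsets of $w(D^m)$. Hence $f_m(X) = w^{-1}(f(w(X)))$ has the
properties listed in Lemma~\ref{le:choice}. By~(\ref{eq:hom}), its relation is
$\preceq_W$.
\QED

We come to the second step.

\begin{lemma}
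\label{le:closed}
If the logic has no disjunction, every rule is closed under deleting and
reordering the columns of its types.
\end{lemma}
\proof
Let $W$ be a rule and let $\sigma = \alpha p \beta \in W$, where $p = (c,d)$
is a column and $\alpha,\beta$ are lists. Let $\sigma' = \alpha \beta'$, where
$\beta'$ is either $\beta$ or $\beta$ with $p$ inserted somewhere. These
changes include all deletions of one column and all transpositions of adjacent
columns. It is therefore enough to prove $\sigma' \in W$.

For $z \in D^N$, let $(x,y^z)$ be the pair of models whose successive columns
are
\[
\alpha, \ (c,z_1), \ldots, (c,z_N), \ \beta'.
\]
The model $x$ does not depend on $z$, and
$Z = \{ z \mid x \preceq_W y^z \}$ is obtained from $U_x$ by substitution. So
$Z$ is definable. For $z \in \{c,d\}^N$, the type of $(x,y^z)$ is $\sigma'$ if
$z = (c,\ldots,c)$, and $\sigma$ otherwise. If $\sigma'$ were not in $W$,
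Equation~(\ref{eq:disj}) would hold for every $N$.
\QED

The third step concerns rules that are not decisive.

\begin{lemma}
\label{le:ties}
Let $W$ be a rule such that $\preceq_W$ is not antisymmetric. There are $k$
and a definable $T \subseteq D^k$, with $|T| \geq 2$, such that $f_{km}(T^m)$
has more than $m$ elements for every $m$. If the logic has no disjunction,
then $f_{km}(T^m) = T^m$.
\end{lemma}
\proof
We drop the subscripts of $f$ and $\preceq$. Some $f(X)$ has at least two
elements, and it is fixed by $f$. Among the definable sets that are fixed by
$f$ and have at least two elements, let $T \subseteq D^k$ be one of least
size. We have $s \preceq t$ for all $s,t \in T$. All definable subsets of $T$
are fixed by $f$, so the only one with two or more elements is $T$.

Regard a model in $T^m \subseteq D^{km}$ as a sequence of $m$ blocks, each an
element of $T$. In this proof, subscripts refer to blocks. The type of $(x,y)$
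is not affected by a position $j$ at which $x_j = y_j$, nor by one at which
the pair $(x_j,y_j)$ has already occurred. Write $y[I \leftarrow u]$ for the
result of putting the block $u$ at all positions in $I$. The set of $u \in T$
such that $x \preceq y[I \leftarrow u]$ is definable, by substitution.
Therefore:
\begin{quote}
$(*)$ \ if $x \preceq y[I \leftarrow u]$ holds for two different $u \in T$, it
holds for all $u \in T$.
\end{quote}

Suppose first that $|T| \geq 3$. We prove $x \preceq y$ for all $x,y \in T^m$,
by induction on the number of positions at which they differ. This is clear
for at most one position. Otherwise let $i < j$ be two such positions, and
pick $u \in T$ different from $x_i$ and from $x_j$. We claim that
\begin{equation}
\label{eq:both}
x \preceq y[i,j \leftarrow u].
\end{equation}
If $x_i = x_j$, this pair has the same type as
$(x, y[i \leftarrow u][j \leftarrow x_j])$, to which the induction hypothesis
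applies. If $x_i \neq x_j$, the induction hypothesis applies to
$y[i,j \leftarrow x_i]$ and to $y[i,j \leftarrow x_j]$, and $(*)$ gives the
claim.

Now $x \preceq y[i \leftarrow u][j \leftarrow x_j]$ by induction. Together
with~(\ref{eq:both}) and $(*)$ at position $j$, this gives
$x \preceq y[i \leftarrow u]$. Also $x \preceq y[i \leftarrow x_i]$ by
induction, and $(*)$ at position $i$ gives $x \preceq y$. Hence
$f(T^m) = T^m$.

Suppose now that $T = \{s,t\}$. If at most one of $(s,t)$ and $(t,s)$ occurs
among the pairs $(x_j,y_j)$, then $x \preceq y$. If both occur, $(x,y)$ has
the type of $(st,ts)$ when $(s,t)$ comes first, and that of $(ts,st)$
otherwise.

At least one of $st \preceq ts$ and $ts \preceq st$ holds. Indeed, if neither
did, we would have $f(T^2) = \{ss,tt\} \subseteq T^2 \cap U_{st}$. Since $st$
is chosen in $T^2 \cap U_{st}$, this would violate Local Monotonicity. By
symmetry, assume $st \preceq ts$. Then the $m+1$ models $s^i t^{m-i}$ all
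belong to $f(T^m)$. Finally, the types of $(st,ts)$ and $(ts,st)$ consist of
the same columns. If the logic has no disjunction, Lemma~\ref{le:closed} gives
$ts \preceq st$ as well, and $f(T^m) = T^m$.
\QED

Let us put the steps together, at first with no assumption on disjunction.
Suppose that, for some $b$ and every $n$, there is an E-operation in $n$
variables that never chooses more than $b$ models. The rule extracted from
these operations by Lemma~\ref{le:rule} obeys the same bound. By
Lemma~\ref{le:ties}, its relation is antisymmetric. This is the only
nontrivial implication in the following statement.

\begin{theorem}
\label{the:uniform}
For a logic over a finite domain, the following are equivalent:
\begin{enumerate}
\item the logic is completable;
\item there is a number $b$ such that, for every $n$, some E-operation in $n$
variables has $|f(X)| \leq b$ for all definable $X$;
\item there is a set $W$ of types such that $\preceq_W$ satisfies (D) on every
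$D^n$.
\end{enumerate}
\end{theorem}

Assume now that the logic has no disjunction. Suppose that, for some $m$,
there are E-operations in arbitrarily many variables that do not leave $m$
choices open. Apply Lemma~\ref{le:rule} to them, and let $W$ be the rule
obtained.

If $\preceq_W$ were not antisymmetric, Lemma~\ref{le:ties} would give
$f_{km}(T^m) = T^m$, and a member of the family would fix $w(T^m)$ for some
$km$-word $w$. The positions of $w$ that carry the parameters of the $m$
blocks form $m$ disjoint sets of variables, and two elements of $T$ provide
two assignments to each. That member would leave $m$ choices open.

So $\preceq_W$ is antisymmetric. Let $\leq$ be the relation $\preceq_W$ on
$D^1$. It is reflexive and antisymmetric, and the sets
$\{ b \mid a \leq b \}$ are definable. By Lemma~\ref{le:closed},
$x \preceq_W y$ implies $x_j \leq y_j$ for every variable $v_j$. The model
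chosen by the rule in a nonempty definable set is thus a least model. Together
with the easy direction, this establishes the main result.

\begin{theorem}
\label{the:main}
A logic over a finite domain that has no disjunction is completable iff it has
least models. If it does not have least models, then for every $m$ there is an
$n_0$ such that every E-operation in at least $n_0$ variables leaves $m$
choices open. This applies, in particular, whenever the arities in $\Gamma$
are bounded.
\end{theorem}

For finite $\Gamma$, completability is therefore decidable. Let $r$ be the
largest arity, and try each reflexive and antisymmetric $\leq$ whose sets
$\{ b \mid a \leq b \}$ are definable. It is necessary that every projection
of a nonempty definable set on at most $r$ variables have a least element.
This is also sufficient. Given $X$, assign to each variable its least value in
$X$. On the variables of any one formula true in $X$, this assignment is the
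least element of the corresponding projection, so it satisfies the formula.
The projections can be listed, since a relation with $k \geq 1$ tuples is a
projection of a definable set iff it is preserved by all $k$-ary operations on
$D$ that preserve $\Gamma$ and the singletons~\cite{Geiger}.

The domain must be finite in Theorem~\ref{the:main}. Consider the logic of
linear equations over a field, whose nonempty definable sets are the affine
subspaces, or {\em flats}. It has no disjunction, because
$(c,c) = (d,c) + (c,d) - (d,d)$. It does not have least models: if $a$ were
the least value, the line $v_2 = v_1 + 1$ would have to contain $(a,a)$. Over
the reals it is nevertheless completable, by choosing the solution of least
Euclidean norm. Indeed, the sets
$U_x = \{ y \mid \langle x , y - x \rangle = 0 \}$ satisfy (D).

\medskip
Over a finite field $\F_q$, Theorem~\ref{the:main} applies, and much more can
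be said. A decisive E-operation restricts to a decisive one on every flat. So
there is a largest number $e(q)$ of variables in which one exists. We shall
see that $e(q)$ limits all E-operations, decisive or not.

Let $f$ be any E-operation over $\F_q$, let $X$ be a flat, and suppose that
$f(X)$ has codimension $c \geq 1$ in $X$. Choose affine coordinates in which
\[
X = \F_q^c \times \F_q^r, \qquad f(X) = \{0\} \times \F_q^r.
\]
We first find a flat of dimension $c$ in which only one point is chosen. Let
$Y$ be the graph of a uniformly random affine map
$\varphi : \F_q^c \rightarrow \F_q^r$, and let $\Lambda$ be the linear part of
$\varphi$.

Fix $x = (s,u) \in X - f(X)$. By~(\ref{eq:rel}), $U_x \cap X$ is a proper
subflat of $X$. Its points $(s',u')$ satisfy an equation
$\alpha(s') + \beta(u') = 0$, with $\alpha$ affine, $\beta$ linear, and not
both zero. If $x \in f(Y)$, then
\[
\varphi(s) = u \qquad \mbox{and} \qquad \alpha + \beta \circ \varphi = 0.
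\]
This is impossible if $\beta = 0$. If $\beta \neq 0$, it prescribes the vector
$\varphi(s)$ and the linear form $\beta \circ \Lambda$, which are independent
and uniformly distributed. The probability that $x \in f(Y)$ is thus at most
$q^{-r-c}$. There are fewer than $q^{r+c}$ points $x$ to consider. For some
$Y$, therefore, $f(Y)$ consists only of the point $z$ in which $Y$ meets
$f(X)$.

Next, we count the pairs formed by a line of $Y$ and a point chosen in it. Let
$[j] = (q^j - 1)/(q-1)$ be the number of lines through a point in dimension
$j$. The point $z$ is chosen in $[c]$ lines. Any other $x \in Y$ is chosen in
at most $[c-1]$ lines, since $U_x \cap Y \neq Y$. The number of pairs is at
most
\[
[c] + (q^c - 1)[c-1] = q^{c-1}[c].
\]
The right hand side is the number of lines of $Y$, and every line has a chosen
point. So every line has exactly one, and $U_x \cap Y$ is a hyperplane of $Y$
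for each $x \neq z$ in $Y$. In particular $\preceq$ is antisymmetric on $Y$.
The restriction of $f$ to $Y$ is decisive, and $c \leq e(q)$.

It remains to compute $e(2)$. Suppose that $\F_2^4$ has a decisive
E-operation. Define $g(x,y) \in \F_2$ to be $0$ if $x \preceq y$ and $1$
otherwise. By the count just made, each $U_x$ is a hyperplane or the whole
space, so $g(x,y)$ is an affine function of $y$. Lines have two points, so
$g(x,y) + g(y,x)$ is $1$ exactly when $x \neq y$. Sum this expression over
$x \in P$ and $y \in Q$, where $P$ and $Q$ are planes that meet in one point.
Fifteen terms are equal to $1$, and the sum is $1$. But an affine function
sums to $0$ over a plane, so the sum is $0$. Hence $e(2) \leq 3$.

For three variables we use the map behind Kantor's desarguesian
ovoid~\cite{Kantor}. Identify $\F_2^3$ with $\F_8$, let
$\Tr(x) = x + x^2 + x^4$, and put
$U_x = \{ y \mid \Tr(x^6(x+y)) = 0 \}$. Expanding and using $x^8 = x$,
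$y^8 = y$, one finds
\[
\Tr\bigl((x^6 + y^6)(x+y)\bigr) = \sum_{i=0}^{7} x^i y^{7-i} = (x+y)^7,
\]
which is $1$ for $x \neq y$. This proves antisymmetry. It also shows that, for
a flat $X$ with direction $V$, the map that sends $x \in X$ to the linear form
$v \mapsto \Tr(x^6 v)$ on $V$ is injective. That map is then onto, so some
$x \in X$ is sent to $0$, and $X \subseteq U_x$. Condition (D) holds. The
outcome is as follows.

\begin{theorem}
\label{the:linear}
In the logic of linear equations over $\F_q$, every E-operation, in any number
of variables, satisfies $\dim X - \dim f(X) \leq e(q)$ for every flat $X$, and
this finite bound is attained. Over $\F_2$, an E-operation adds at most three
independent equations to any consistent system, and it may add three.
\end{theorem}

A decisive E-operation for linear equations amounts to a partition of the
flats into intervals that start at points. We recall that partitions of this
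kind have been studied as interval decompositions of subspace lattices,
although we cannot supply a reference, and we claim no priority for facts about
$e(q)$ itself. The point of Theorem~\ref{the:linear} is that the same number
bounds every E-operation in every dimension.

\medskip
It would be pleasant to conclude that a logic is completable iff it has least
models or a disjunction. With three values this is false, because a
disjunction may be of no use in the part of the domain where the difficulty
lies. Let $D = \{0,1,2\}$, and let $\Gamma$ consist of equality, the set
$\{0,1\}$, the relation $\{(0,1),(1,0)\}$ and all the relations
``$v_1 = 2$ or \ldots\ or $v_N = 2$''. This logic has a disjunction. Inside
the definable set $\{0,1\}^n$, its definable sets are those of the two-valued
logic of equalities and inequalities, which has neither a disjunction nor
least models. By Theorem~\ref{the:main} that logic is not completable, and so
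the three-valued one is not either. For logics with a disjunction and three or
more values, we have no better criterion than Theorem~\ref{the:uniform}.

With two values the conclusion does hold, and gives a list in the manner of
Schaefer's~\cite{Schaefer}.

\begin{theorem}
\label{the:two}
For a logic over $D = \{0,1\}$, the following are equivalent:
\begin{enumerate}
\item \label{c} the logic is completable;
\item \label{l} all relations of $\Gamma$ are closed under coordinatewise
minimum (the Horn case), or all are closed under coordinatewise maximum, or
all clauses $v_1 \vee \cdots \vee v_N$ are definable, or all clauses
$\neg v_1 \vee \cdots \vee \neg v_N$ are definable.
\end{enumerate}
If they fail, then, for every $m$, all E-operations in sufficiently many
variables leave $m$ choices open.
\end{theorem}
\proof
The logic has a disjunction iff one of the last two cases of~\ref{l} holds. It
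has least models iff one of the first two holds. Indeed, $D$ must have a least
element, say $0$. If $x$ and $y$ belong to a relation $R$ of $\Gamma$, fix the
coordinates at which they agree. The least element of the resulting subset of
$R$ is $\min(x,y)$. Conversely, closure under minimum passes from $\Gamma$ to
all definable sets, and provides their least elements.

By Theorem~\ref{the:main} and the easy direction, it only remains to show that
a two-valued logic with a disjunction is completable. By symmetry, assume that
the positive clauses are definable. Let $\preceq$ be the lexicographic order
on $\{0,1\}^n$. Each $U_x$ is nonempty and closed upwards in the
coordinatewise order. It is therefore defined by the clauses
$\bigvee_{j \,:\, u_j = 0} v_j$, for $u \notin U_x$. Since $\preceq$ is a
linear order on a finite set, it satisfies (D).
\QED

\begin{thebibliography}{99}

\bibitem{BIMMVW}
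J.~Berman, P.~Idziak, P.~Markovi\'c, R.~McKenzie, M.~Valeriote and R.~Willard.
Varieties with few subalgebras of powers.
{\em Trans. Amer. Math. Soc.}, 362:1445--1473, 2010.

\bibitem{BB}
F.~Brandl and F.~Brandt.
Arrovian aggregation of convex preferences.
{\em Econometrica}, 88:799--844, 2020. arXiv:1703.05519.

\bibitem{vEK}
M.~H. van Emden and R.~A. Kowalski.
The semantics of predicate logic as a programming language.
{\em J. ACM}, 23:733--742, 1976.

\bibitem{Freund}
M.~Freund.
Injective models and disjunctive relations.
{\em J. Logic Comput.}, 3:231--247, 1993.

\bibitem{Geiger}
D.~Geiger.
Closed systems of functions and predicates.
{\em Pacific J. Math.}, 27:95--100, 1968.

\bibitem{GR}
R.~L. Graham and B.~L. Rothschild.
Ramsey's theorem for $n$-parameter sets.
{\em Trans. Amer. Math. Soc.}, 159:257--292, 1971.

\bibitem{Kantor}
W.~M. Kantor.
Ovoids and translation planes.
{\em Canad. J. Math.}, 34:1195--1207, 1982.

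\bibitem{Leh:Exp}
D.~Lehmann.
The logical meaning of Expansion.
Manuscript, 1999. arXiv:cs/0202033.

\bibitem{Leh:Sem}
D.~Lehmann.
Nonmonotonic logics and semantics.
{\em J. Logic Comput.}, 11:229--256, 2001. arXiv:cs/0202018.

\bibitem{MMM}
P.~Markovi\'c, M.~Mar\'oti and R.~McKenzie.
Finitely related clones and algebras with cube terms.
{\em Order}, 29:345--359, 2012.

\bibitem{NPRV}
J.~Ne\v{s}et\v{r}il, H.~J. Pr\"omel, V.~R\"odl and B.~Voigt.
Canonizing ordering theorems for Hales Jewett structures.
{\em J. Combin. Theory Ser. A}, 40:394--408, 1985.

\bibitem{Reiter}
R.~Reiter.
On closed world data bases.
In {\em Logic and Data Bases}, pages 55--76. Plenum, 1978.

\bibitem{Satoh}
K.~Satoh.
A probabilistic interpretation for lazy nonmonotonic reasoning.
In {\em Proc. AAAI-90}, pages 659--664, 1990.

\bibitem{Schaefer}
T.~J. Schaefer.
The complexity of satisfiability problems.
In {\em Proc. 10th STOC}, pages 216--226, 1978.

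\bibitem{Sen}
A.~K. Sen.
Choice functions and revealed preference.
{\em Rev. Econom. Stud.}, 38:307--317, 1971.

\bibitem{SW}
T.~Szab\'o and E.~Welzl.
Unique sink orientations of cubes.
In {\em Proc. 42nd FOCS}, pages 547--555, 2001.

\end{thebibliography}
\end{document}
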